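\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,booktabs,amsmath,amssymb,amsthm,bm,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vf}{\bm{f}}
\newcommand{\cu}{c^{\mathrm{u}}}
\newcommand{\Mod}{\mathsf{M}}

\title{\textbf{\Large The Price of the Dinitz--Garg--Goemans Bound:\\
Goemans's Conjecture Fails by an Unbounded Factor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every fractional single-source flow can be made unsplittable while adding at most the largest demand $D$ to each arc load. Goemans conjectured that this never requires extra cost. Rybin disproved the conjecture, and Ge, Xie, Li and Li obtained many further counterexamples by adding terminal-entering shortcuts to arborescences. In all the instances they display, the extra cost is below five percent. We ask how large it can be on such networks, and find that the answer depends on where the shortcuts start. If each shortcut starts at an ancestor of its terminal, a cost factor of $1/\ln 2<1.443$ always suffices. If shortcuts may start in other branches, no constant factor suffices, even when the demands take two consecutive integer values. We construct networks with $k$ terminals that require a factor of $\sqrt{k}/\operatorname{polylog}k$. When the load allowance is relaxed to $(1+\varepsilon)D$, a factor of $\varepsilon^{-1/2}/\operatorname{polylog}(1/\varepsilon)$ is still required. The Dinitz--Garg--Goemans theorem therefore admits no constant-factor cost guarantee.
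\end{abstract}

\section{Introduction}

A planner who must send each shipment along one route usually starts from a plan in which shipments may be divided. Converting that plan can raise both the arc loads and the routing cost. The single-source unsplittable flow problem asks how well the two can be controlled \citep{Kleinberg1996}. \citet{DGG1999} proved that no load needs to rise by more than the largest demand $D$, and Goemans conjectured that this bound can be met at no additional cost.

The conjecture is false. \citet{Rybin2026} announced a seven-vertex instance with fractional cost $58$ in which every unsplittable flow within the bound costs at least $60$. \citet{Ge2026} explained this instance as an arborescence with one shortcut entering each terminal. They turned the explanation into a construction pipeline, which produced counterexamples from $94$ arborescence shapes. However, the largest cost ratio among the instances they display is $96/92$. These examples leave open the possibility that the conjecture is correct up to a small constant factor in cost. A recent theorem of \citet{KS2026} points in the same direction: in every digraph, cost factor $3$ is attainable with load allowance $4D$.

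In this paper, we ask how large a cost ratio an arborescence with shortcuts can produce, and which feature of the shortcuts controls it. The theory and the systematic search of \citet{Ge2026} use \emph{ancestor shortcuts}, which start on the tree path of the terminal they enter. We prove that these never give a ratio above $1/\ln2$, whatever the tree, demands and costs.

We then allow \emph{cross shortcuts}, which start elsewhere in the tree. Each terminal still has only two paths, but the ratio becomes unbounded. It reaches $\sqrt{k}$ with $k$ terminals, and $\varepsilon^{-1/2}$ under the larger allowance $(1+\varepsilon)D$, in both cases up to logarithmic factors. To our knowledge, these are the first superconstant lower bounds on the cost of the Dinitz--Garg--Goemans guarantee in any class of digraphs. In particular, the allowance in the theorem of Kumar and Swamy cannot be reduced to $D$ by enlarging its cost constant.

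Section~\ref{sec:model} fixes the notation and reviews earlier work. Section~\ref{sec:results} states the results for the two kinds of shortcuts, and Section~\ref{sec:construction} develops the lower-bound construction. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem formulation and preliminaries}\label{sec:model}

We follow the notation of \citet{Ge2026}. A digraph has a source $s$, terminals $t_1,\ldots,t_k$ with demands $d_i>0$, and unit arc costs $l_a\geq0$. Let $D=\max_i d_i$. A \emph{fractional flow} $\vf$ distributes each demand $d_i$ over the $s$--$t_i$ paths. It is \emph{unsplittable} if it uses one path per terminal. We write $x_a$ for its load on arc $a$ and $c(\vf)=\sum_a l_a x_a$ for its cost.

\begin{definition}[Admissibility]
An unsplittable flow with loads $x^{\mathrm u}_a$ is \emph{$\lambda$-admissible} relative to $\vf$ if $x^{\mathrm u}_a\leq x_a+\lambda D$ on every arc $a$. The least cost of such a flow is denoted by $\cu_\lambda(\vf)$.
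\end{definition}

Goemans's conjecture is the inequality $\cu_1(\vf)\leq c(\vf)$. We study the \emph{cost ratio} $\cu_\lambda(\vf)/c(\vf)$ at and just above $\lambda=1$.

\subsection{Positive results}

Our proofs use two known theorems.

\begin{theorem}[\citealp{DGG1999}]\label{thm:dgg}
For every fractional flow, a $1$-admissible unsplittable flow exists.
\end{theorem}

\begin{theorem}[\citealp{Skutella2002}]\label{thm:skutella}
Suppose that, of any two demands, one is an integer multiple of the other. Then $\cu_1(\vf)\leq c(\vf)$ for every fractional flow $\vf$.
\end{theorem}

The conjectured inequality also holds on series--parallel digraphs \citep{MSW2025}. Other results enlarge the allowance. \citet{TVZ2026} proved $\cu_2(\vf)\leq c(\vf)$ on planar acyclic digraphs. For general digraphs, \citet{KS2026} proved $\cu_4(\vf)\leq3c(\vf)$. They also obtained cost factor $1+\varepsilon$ with $\lambda=O(\log(1/\varepsilon))$, and cost factor $1$ with $\lambda=O(\log k)$.

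\subsection{Known counterexamples}

\citet{Ge2026} characterized the counterexamples on Rybin's topology. In each of them, the central terminal has strictly the smallest demand. Our construction builds on the effect behind this condition: when a larger demand replaces a smaller one on an arc, the difference remains there and can block a further demand.

\citet{Afrasyab2026} generalized Rybin's conflict triangle by realizing every finite loopless independence system through load constraints, without claiming a stronger refutation. \citet{BLRT2026} disproved the cost-free conjecture of \citet{MS2022}, which bounds the loads from both sides.

\section{From ancestor shortcuts to cross shortcuts}\label{sec:results}

\begin{definition}[Shortcut augmentation]
A \emph{shortcut augmentation} consists of an arborescence rooted at $s$ in which the terminals are leaves, together with at most one additional arc $(q_i,t_i)$ for each terminal $t_i$. Here $q_i$ is a nonterminal vertex other than the parent of $t_i$. The arc is an \emph{ancestor shortcut} if $q_i$ lies on the tree path to $t_i$, and a \emph{cross shortcut} otherwise.
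\end{definition}

Since terminals have no outgoing arcs, a terminal with a shortcut has exactly two paths. One is its tree path. The other follows the tree to $q_i$ and then takes the shortcut.

\subsection{Ancestor shortcuts give a bounded ratio}

\begin{theorem}\label{thm:ancestor}
Consider a shortcut augmentation in which every shortcut is an ancestor shortcut. For all positive demands, nonnegative unit costs and fractional flows $\vf$,
\[
\cu_1(\vf)\leq\min\left\{\frac1{\ln2},\ \frac{D}{\min_i d_i}\right\}\cdot c(\vf).
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:ancestor}.\end{proof}

The reason is that an ancestor shortcut can only relieve shared arcs. Understating a demand is therefore safe, and the demands can be rounded down until Theorem~\ref{thm:skutella} applies.

\subsection{Cross shortcuts give an unbounded ratio}

A cross shortcut can relieve one branch while loading another. This single change gives our main result. Throughout, $\log$ denotes the base-two logarithm.

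\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $R\geq2$ and $N=CR^2(\log R)^{23}$. Then there exist a shortcut augmentation with at most $N$ terminals, positive demands, nonnegative unit costs and a fractional flow $\vf$ such that
\[
\cu_1(\vf)\ \geq\ \cu_{1+1/N}(\vf)\ \geq\ R\cdot c(\vf)\ >\ 0 .
\]
Moreover, $\vf$ sends at least $D/N$ along every source--terminal path.
\end{theorem}

Solving for $R$ shows that the worst-case cost ratio is
\[
\Omega\!\left(\frac{\sqrt k}{(\log k)^{12}}\right)\ \text{ at }\lambda=1,
\qquad\text{and}\qquad
\Omega\!\left(\frac{\varepsilon^{-1/2}}{(\log(1/\varepsilon))^{12}}\right)\ \text{ at }\lambda=1+\varepsilon .
\]
We have not optimized the logarithmic factors. For comparison, if every positive load is at least $D/N$, then Theorem~\ref{thm:dgg} applied to the support gives $\cu_1(\vf)\leq(N+1)c(\vf)$. This observation is also the starting point of \citet{KS2026}. Hence the worst ratio for such flows is polynomial in $N$, with exponent between $1/2$ and $1$.

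Unboundedness already occurs in shallow networks with almost equal demands.

\begin{theorem}\label{thm:two}
For every integer $n\geq2$, there exist a shortcut augmentation with $O(n^4)$ terminals, nonnegative unit costs and a fractional flow $\vf$ such that every demand is $2n^3$ or $2n^3-1$, every source--terminal path has at most four arcs, and
\[
\cu_1(\vf)\geq\frac n{60}\cdot c(\vf)>0 .
\]
\end{theorem}

Here the quotient of the two demands tends to $1$. With ancestor shortcuts, Theorem~\ref{thm:ancestor} would bound the cost ratio by $1+o(1)$. Theorems~\ref{thm:main} and~\ref{thm:two} are proved in Section~\ref{sec:assembly}.

\section{How cross shortcuts amplify cost}\label{sec:construction}

We first express the load constraints as a rule for moving demand between subtrees. We then build a subnetwork that is cheap in the fractional flow but expensive once a unit demand enters it. Finally, we nest this subnetwork inside itself. In this section $D=1$.

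\subsection{Links and overloads}

A \emph{link system} consists of a rooted tree and a finite set of \emph{links} $e=(p_e\to q_e)$ between distinct tree vertices. Each link has a demand $d_e\in[3/4,1]$, a flow $m_e\in(0,1/2]$ and a price $K_e\geq0$. Only links of demand $1$ may have positive price.

A link system describes a shortcut augmentation whose source is the root. For each link $e$, we create a terminal $t_e$ of demand $d_e$ with parent $p_e$, and add the shortcut $(q_e,t_e)$ with unit cost $K_e$. All other arcs cost zero. The fractional flow sends $m_e$ through the shortcut and $d_e-m_e$ along the tree path.

An unsplittable flow corresponds to a \emph{selection} $J$, the set of links whose shortcuts it uses. Its cost is $\sum_{e\in J}K_e$, while the fractional cost is $\sum_eK_em_e$. We write $[e]=1$ if $e\in J$ and $[e]=0$ otherwise.

Let $T_v$ be the subtree rooted at a nonroot vertex $v$. A link \emph{enters} $T_v$ if $q_e\in T_v$ and $p_e\notin T_v$. It \emph{leaves} $T_v$ if $p_e\in T_v$ and $q_e\notin T_v$. On the tree arc into $v$, an entering link changes the load by $d_e[e]-m_e$, and a leaving link changes it by $m_e-d_e[e]$. Other links have no effect. The \emph{overload} of this arc is therefore
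\begin{equation}\label{eq:overload}
\omega_v(J)=\sum_{e\text{ enters }T_v}d_e[e]-\sum_{e\text{ leaves }T_v}d_e[e]+\tau_v,
\qquad
\tau_v=\sum_{e\text{ leaves }T_v}m_e-\sum_{e\text{ enters }T_v}m_e .
\end{equation}
Every $\lambda$-admissible flow satisfies $\omega_v(J)\leq\lambda$ for all $v$. In particular, if $\tau_v>\lambda-1$, then selecting a unit link that enters $T_v$ forces the selection of a link that leaves it.

\subsection{Modules}

\begin{definition}[Module]\label{def:module}
Let $0<\kappa\leq\sigma\leq1/4$. Consider a link system with all $m_e\geq\kappa$ and with a distinguished leaf $g$, the \emph{entry}, which is a child of the root. A \emph{response} is a selection $J$ satisfying
\begin{equation}\label{eq:response}
\omega_g(J)+1-\sigma<1+\kappa,
\qquad
\omega_v(J)<1+\kappa\quad\text{for every other nonroot vertex }v .
\end{equation}
The system is a \emph{$(\sigma,\kappa)$-module} if every response costs at least $1$.
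\end{definition}

The term $1-\sigma$ is the overload caused by a selected external link of flow $\sigma$ that ends at the entry. A module remains a module when $\kappa$ is decreased.

Let $e$ be a link of demand $1$ in some link system. To \emph{attach} an $(m_e,\kappa)$-module to $e$, we identify the root of the module with $q_e$ and then move the end of $e$ from $q_e$ to the entry. The nonroot vertices of the module are called \emph{new}, and all other vertices are \emph{old}.

\begin{lemma}\label{lem:attach}
After an attachment, the overload at each old vertex is given by the same expression as before. If $e$ is selected and all new vertices have overload below $1+\kappa$, then the selected links of the module form a response.
\end{lemma}

\begin{proof}
The subtree of an old vertex contains all vertices of the module if it contains the former end of $e$, and none otherwise. No link of the module enters or leaves such a subtree, and $e$ does so exactly as before. The subtree of a new vertex contains no old vertex. The only old link that affects it is $e$, which contributes $1-m_e$ at the entry and nothing elsewhere. This gives \eqref{eq:response}.
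\end{proof}

For $\rho>0$ and $N\geq1$, let $\Mod(\rho,N)$ denote the following statement:
\begin{quote}
For every $\sigma\in(0,1/4]$, there is a $(\sigma,\sigma/N)$-module with at most $N$ links and fractional cost at most $\sigma/\rho$.
\end{quote}
The statement is preserved when $\rho$ decreases or $N$ increases.

Our starting point is $\Mod(1/2,1)$. Take a root, an entry $g$, and one link from $g$ to the root with demand $1$, flow $2\sigma$ and price $1$. If the link is not selected, then $\omega_g+1-\sigma=1+\sigma$, which violates \eqref{eq:response} for $\kappa=\sigma$. We call this the \emph{basic module}.

\begin{lemma}\label{lem:close}
If $\Mod(\rho,N)$ holds, then there is a shortcut augmentation with at most $5N+5$ terminals and $D=1$, together with a fractional flow $\vf$ whose path flows are all at least $1/(4N)$, such that
\[
\cu_\lambda(\vf)\geq\frac{4\rho}{5}\cdot c(\vf)>0
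\qquad\text{whenever}\quad 1\leq\lambda<1+\frac1{4N}.
\]
\end{lemma}

\begin{proof}
Take a root $s$ with one child $g_0$, and five links $g_0\to s$ of demand $1$, flow $1/4$ and price $0$. To each link, attach a copy of the module that $\Mod(\rho,N)$ provides for $\sigma=1/4$. The fractional cost is at most $5/(4\rho)$. The path flows satisfy $m_e\geq1/(4N)$ and $d_e-m_e\geq1/4$.

If none of the five links is selected, then $\omega_{g_0}=5/4>\lambda$. A $\lambda$-admissible flow therefore selects one of them, and it costs at least $1$ by Lemma~\ref{lem:attach}. Such a flow exists by Theorem~\ref{thm:dgg}, so some price is positive and $c(\vf)>0$.
\end{proof}

\subsection{The amplifier}\label{sec:amplifier}

Fix $\sigma\in(0,1/4]$ and integers $n\geq2$ and $W\geq4$. Define
\begin{equation}\label{eq:parameters}
\mu=\frac{\sigma}{n^2},\qquad
\eta=\frac{4\mu}{W},\qquad
\kappa=\frac{\mu}{3nW},\qquad
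\mu_i=\mu+(i-1)(2W+1)\kappa\quad(i=1,\ldots,n+1).
\end{equation}
Then $\kappa\leq\eta\leq\mu\leq\mu_i\leq2\mu\leq1/8$.

The \emph{amplifier} has $6n^2$ \emph{tracks}, indexed by $b$. Each track has one \emph{gate} $(b,i)$ in each \emph{round} $i=1,\ldots,n$. The tree is as follows.
\begin{itemize}
\item The children of the root are the entry $g$, one \emph{hub} $H_i$ for each round, and one vertex $Q_{b,i}$ for each gate.
\item Gate $(b,i)$ adds children $v_0,u_1,\ldots,u_W$ to $H_i$. Each $u_j$ has a single child $v_j$.
\item The vertex $Q_{b,i}$ has a single child $P_{b,i}$, the \emph{checkpoint} of the gate. Its children are $w_1,\ldots,w_W$.
\end{itemize}
The vertices $u_j,v_j,w_j$ are private to their gate, whose index we omit. Table~\ref{tab:links} lists the links. The links $\varphi_j,\psi_j,\beta_j$ form \emph{stage} $j$ of their gate.

\begin{table}[ht]
\centering
\small
\caption{Links of the amplifier, for all tracks $b$, rounds $1\leq i\leq n$ and stages $1\leq j\leq W$. Vertices without a gate index belong to gate $(b,i)$ unless stated otherwise.}
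\label{tab:links}
\vspace{4pt}
\begin{tabular}{@{}lllccc@{}}
\toprule
Link & From & To & Demand & Flow & Price\\
\midrule
$\alpha_{b,i}$ & $v_W$ of gate $(b,i-1)$; $g$ if $i=1$ & $v_0$ & $1$ & $\mu_i$ & $0$\\
$\varphi_j$ & $v_{j-1}$ & $w_j$ & $1$ & $\mu_i-\eta+(2j-1)\kappa$ & $0$\\
light link $\psi_j$ & $w_j$ & $v_j$ & $1-\eta$ & $\mu_i-\eta+2j\kappa$ & $0$\\
bypass $\beta_j$ & $v_{j-1}$ & $u_j$ & $1$ & $\eta$ & $2/(nW)$\\
toll $\alpha_{b,n+1}=\gamma_{b,1}$ & $v_W$ of gate $(b,n)$ & $P_{b,1}$ & $1$ & $\mu_{n+1}$ & $1/n$\\
$\gamma_{b,i+1}$ & $Q_{b,i}$ & $P_{b,i+1}$; root if $i=n$ & $1$ & $\mu_{n+1}$ & $0$\\
drain $\delta_i$ & $H_i$ & $g$ & $1$ & $4n\mu$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:amplifier}
The amplifier is a $(\sigma,\kappa)$-module. It has at most $24n^3W$ links. Its tolls contribute at most $12\sigma/n$ to the fractional cost, and its bypasses contribute $48\sigma/W$.
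\end{proposition}

\begin{proof}[Proof sketch]
A unit arriving at $g$ starts a chain of forced selections along some track. The chain passes the $n$ gates, pays the toll, and only then visits the $n$ checkpoints. In each stage it uses either the bypass or the free pair $\varphi_j,\psi_j$. The free pair leaves a residual load $\eta$ at the checkpoint, and $W/2$ such residues block the chain there.

A blocked checkpoint can be relieved by selecting a light link $\psi_j$ without its partner $\varphi_j$. This sends an additional demand into the subtree of $H_i$, which must then start another track and pay another toll. The new track can skip gate $i$, but it cannot skip the later gates. Every round therefore costs one more toll or $W/2$ bypasses, and either choice has price $1/n$.

The light links also create spare capacity at the hubs, which could absorb the additional demand. The fractional flow on the drains cancels this capacity as long as fewer than $n$ tracks are in use. The complete proof is in Appendix~\ref{app:amplifier}.
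\end{proof}

Here the gap arises because the fractional flow passes a toll once per track, whereas a response pays in each of the $n$ rounds. The drains return a total flow of $4n^2\mu$ to the entry. Carrying this flow requires on the order of $n^2$ tracks, which is the origin of the square root in Theorem~\ref{thm:main}.

\subsection{Nesting amplifiers}\label{sec:assembly}

The price of a toll can itself be replaced by a module. This multiplies the gap by a factor proportional to $n$.

\begin{proposition}\label{prop:step}
Let $\rho\geq1/2$, and let $n\geq2$ be an integer. Then $\Mod(\rho,N)$ implies
\[
\Mod\!\left(\frac{n\rho}{24},\ 6n^2N+120n^4\rho\right).
\]
\end{proposition}

\begin{proof}
Write $N'=6n^2N+120n^4\rho$. Given $\sigma$, build the amplifier with $W=\lceil4n\rho\rceil$. Since $n\rho\geq1$, we have $4\leq W\leq5n\rho$. Set the toll prices to zero. To each toll, attach a $(\mu_{n+1},\mu_{n+1}/N)$-module provided by $\Mod(\rho,N)$, and divide its prices by $n$.

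The resulting system has at most $6n^2N+24n^3W\leq N'$ links. Its fractional cost is at most
\[
6n^2\cdot\frac{\mu_{n+1}}{n\rho}+\frac{48\sigma}{W}
\leq\frac{12\sigma}{n\rho}+\frac{12\sigma}{n\rho}
=\frac{24\sigma}{n\rho}.
\]
The number $\kappa'=\sigma/N'$ is at most $\kappa=\sigma/(3n^3W)$ and at most $\sigma/(n^2N)\leq\mu_{n+1}/N$. In particular, all link flows are at least $\kappa'$.

Consider a response of the system with parameters $(\sigma,\kappa')$. By Lemma~\ref{lem:attach}, it restricts to a response of the amplifier, and each selected toll causes a cost of at least $1/n$ in its attached module. This covers the original toll price. The total cost is therefore at least $1$ by Proposition~\ref{prop:amplifier}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Proposition~\ref{prop:step} once to the basic module. This gives $\Mod(n/48,\,6n^2+60n^4)$, and Lemma~\ref{lem:close} gives the ratio $n/60$ with $O(n^4)$ terminals. The five amplifiers have $\sigma=1/4$ and $W=2n$, so $\eta=1/(2n^3)$. Every demand is $1$ or $1-\eta$, and we multiply all demands and flows by $2n^3$. Every nonterminal vertex has depth at most three, including the entries of the basic modules, which are children of the checkpoints $P_{b,1}$. Hence every path has at most four arcs.
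\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F(\rho)=10^{11}\rho^2(\log\rho)^{23}$. We show that $\Mod(\rho,F(\rho))$ holds for every $\rho\geq2$.

Proposition~\ref{prop:step}, applied to the basic module with $n=192$, gives $\Mod(4,10^{11})$. This covers $2\leq\rho\leq4$. For $\rho>4$, we use induction on the number of applications of $\rho\mapsto\rho^{2/3}$ needed to reach $[2,4]$. Apply Proposition~\ref{prop:step} to $\Mod(\rho^{2/3},F(\rho^{2/3}))$ with $n=\lceil24\rho^{1/3}\rceil\leq25\rho^{1/3}$. The first parameter becomes at least $\rho$. The second is at most
\[
3750\,\rho^{2/3}F(\rho^{2/3})+120\cdot25^4\rho^2
=3750\left(\tfrac23\right)^{23}F(\rho)+120\cdot25^4\rho^2
\leq F(\rho),
\]
because $(3/2)^{23}>7500$ and $120\cdot25^4<10^{11}/2$. This completes the induction.

Now take $\rho=5R/4$, and choose the absolute constant $C$ so that $N\geq10F(\rho)$ for all $R\geq2$. Then $5F(\rho)+5\leq N$ and $1/N<1/(4F(\rho))$. Lemma~\ref{lem:close}, applied to $\Mod(\rho,F(\rho))$, gives all the assertions.
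\end{proof}

\section{Conclusion}\label{sec:conclusion}

On arborescences with shortcuts, the position of the shortcut tails decides whether Goemans's conjecture is approximately true. Ancestor shortcuts, which suffice to refute the conjecture, raise the cost by a factor of at most $1/\ln2$. Cross shortcuts can raise it by a factor polynomial in the number of terminals. Any general rounding theorem with a constant cost factor must therefore use a load allowance bounded away from $D$.

Two quantitative questions remain. We do not know the exact worst-case ratio for ancestor shortcuts, or whether the exponent $1/2$ in Theorem~\ref{thm:main} is optimal. Our construction also needs $\lambda$ close to $1$, so it does not decide whether some larger constant allowance always preserves the cost exactly.

\appendix

\section{Proof of Theorem~\ref{thm:ancestor}}\label{app:ancestor}

Rounding demands to a geometric scale is a classical step for this problem \citep{KS2002,Skutella2002}, and shifting the scale at random is a standard device. The point here is that, with ancestor shortcuts, the rounding affects only the cost.

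Let $m_i$ be the flow of $\vf$ on the shortcut of $t_i$. For an unsplittable flow, let $[i]\in\{0,1\}$ indicate whether this shortcut is used. An arc entering a terminal carries at most $D$, so its load bound always holds. For any other arc $a$, let $S_a$ be the set of terminals whose tree path contains $a$ and whose shortcut path avoids it. Since all shortcuts are ancestor shortcuts, no terminal uses $a$ only on its shortcut path. The load bound on $a$ is therefore
\begin{equation}\label{eq:cover}
\sum_{i\in S_a}\bigl(m_i-d_i[i]\bigr)\leq D .
\end{equation}

Let $I$ be the set of terminals whose shortcut path has strictly larger unit cost than their tree path, and let $\Delta_i>0$ be the difference. Let $c_0\geq0$ be the cost of sending every demand along its cheapest path. Then
\begin{equation}\label{eq:fractional}
c(\vf)\geq c_0+\sum_{i\in I}\Delta_im_i .
\end{equation}

Fix numbers $0<\hat d_i\leq d_i$ that satisfy the divisibility hypothesis of Theorem~\ref{thm:skutella}, and put $I'=\{i\in I:m_i<\hat d_i\}$. Every terminal outside $I'$ that has a shortcut is routed through it. Its term in \eqref{eq:cover} is then nonpositive.

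For the terminals in $I'$, form an auxiliary instance on the same graph. Terminal $t_i$ has demand $\hat d_i$, of which $m_i$ uses the shortcut. This shortcut has unit cost $\Delta_id_i/\hat d_i$, and all other arcs are free. Theorem~\ref{thm:skutella} provides choices $[i]$ for $i\in I'$ such that
\[
\sum_{i\in S_a\cap I'}\bigl(m_i-\hat d_i[i]\bigr)\leq D\quad\text{for every such arc }a,
\qquad
\sum_{i\in I'}\Delta_id_i[i]\leq\sum_{i\in I'}\Delta_im_i\frac{d_i}{\hat d_i}.
\]
We make the same choices in the original instance. Since $d_i\geq\hat d_i$, condition \eqref{eq:cover} holds. Every terminal outside $I$ uses a cheapest path. Every $i\in I\setminus I'$ has $m_i\geq\hat d_i$, so its extra cost $\Delta_id_i$ is at most $\Delta_im_id_i/\hat d_i$. Hence
\begin{equation}\label{eq:rounded}
\cu_1(\vf)\leq c_0+\sum_{i\in I}\Delta_im_i\frac{d_i}{\hat d_i}.
\end{equation}

Taking every $\hat d_i$ equal to the smallest demand and comparing with \eqref{eq:fractional} gives the factor $D/\min_id_i$. For the other factor, draw $\theta$ uniformly from $[0,1)$ and set $\hat d_i=2^{\theta+\lfloor\log d_i-\theta\rfloor}$. The quotient of any two of these numbers is a power of two, so \eqref{eq:rounded} holds for every $\theta$. Each $\log(d_i/\hat d_i)$ is uniform on $[0,1)$, so $d_i/\hat d_i$ has mean $\int_0^12^t\,\mathrm dt=1/\ln2$. Averaging \eqref{eq:rounded} and using \eqref{eq:fractional} gives $\cu_1(\vf)\leq c(\vf)/\ln2$. \qed

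\section{Proof of Proposition~\ref{prop:amplifier}}\label{app:amplifier}

\subsection{Size and fractional cost}

By \eqref{eq:parameters}, every flow in Table~\ref{tab:links} is at least $\kappa$. The drains have flow $4\sigma/n\leq1/2$, and all other links have flow at most $2\mu$. Also $1-\eta\geq3/4$. Thus the amplifier is a link system of the form required in Definition~\ref{def:module}.

The number of links is
\[
6n^2(3nW+2n+1)+n\leq18n^3W+19n^3\leq24n^3W .
\]
The tolls contribute $6n^2\mu_{n+1}/n\leq12\sigma/n$ to the fractional cost. The $6n^3W$ bypasses contribute $6n^3W\cdot\eta\cdot2/(nW)=48\sigma/W$.

It remains to prove that every response costs at least $1$. Fix a response $J$. If it contains at least $n$ tolls, we are done. We therefore assume that it contains fewer than $n$ tolls.

\subsection{Propagation through a gate}

Fix a gate $(b,i)$, and let $o_j$ be the number of selected links that start at $v_j$. Thus $o_j=[\varphi_{j+1}]+[\beta_{j+1}]$ for $0\leq j<W$, and $o_W=[\alpha_{b,i+1}]$. Substituting Table~\ref{tab:links} into \eqref{eq:overload} gives, for $1\leq j\leq W$,
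\begin{align*}
\omega_{v_0}&=[\alpha_{b,i}]-o_0+\kappa,
&\omega_{w_j}&=[\varphi_j]-(1-\eta)[\psi_j]+\kappa,\\
\omega_{v_j}&=(1-\eta)[\psi_j]-o_j+\eta+\kappa,
&\omega_{u_j}&=[\beta_j]+(1-\eta)[\psi_j]-o_j+\kappa .
\end{align*}
Each of these is below $1+\kappa$. Consequently,
\begin{equation}\label{eq:implications}
\alpha_{b,i}\in J\Rightarrow o_0\geq1,\qquad
\varphi_j\in J\Rightarrow\psi_j\in J,\qquad
\psi_j\in J\Rightarrow o_j\geq1,\qquad
\beta_j\in J\Rightarrow o_j\geq1 .
\end{equation}
In particular, $o_{j-1}\geq1$ implies that $\psi_j$ or $\beta_j$ is selected, and hence that $o_j\geq1$. Induction over the stages proves the following lemma.

\begin{lemma}\label{lem:gate}
If $\alpha_{b,i}\in J$, then every stage $j$ of gate $(b,i)$ has $\psi_j\in J$ or $\beta_j\in J$. If $J$ contains $\alpha_{b,i}$ or any light link of gate $(b,i)$, then $\alpha_{b,i+1}\in J$.
\end{lemma}

Define
\[
A_i=\{b:\alpha_{b,i}\in J\},\qquad
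L_{b,i}=\sum_{j=1}^W[\psi_j],\qquad
X_{b,i}=\sum_{j=1}^W\bigl([\psi_j]-[\varphi_j]\bigr),\qquad
X_i=\sum_bX_{b,i},
\]
where the sums over $j$ refer to gate $(b,i)$. By \eqref{eq:implications}, each $X_{b,i}$ is a nonnegative integer. It counts the light links selected without their partners.

Lemma~\ref{lem:gate} gives $A_1\subseteq\cdots\subseteq A_{n+1}$, and it gives $L_{b,i}=0$ for $b\notin A_{n+1}$. The number of selected tolls is $|A_{n+1}|<n$. Therefore
\begin{equation}\label{eq:light}
\eta\sum_bL_{b,i}\leq\eta Wn=4n\mu\qquad(i=1,\ldots,n).
\end{equation}

\subsection{Counting tracks at the hubs}

\begin{lemma}\label{lem:hubs}
For $i=1,\ldots,n+1$, we have $|A_i|\geq1+X_1+\cdots+X_{i-1}$.
\end{lemma}

\begin{proof}
The drains enter $T_g$, and the links $\alpha_{b,1}$ leave it. Hence $\tau_g=6n^2\mu-4n^2\mu=2\sigma$, and the first condition in \eqref{eq:response} reads
\[
\sum_{h=1}^n[\delta_h]-|A_1|+\sigma<\kappa .
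\]
Since $\kappa\leq\sigma$, integrality gives
\begin{equation}\label{eq:entry}
|A_1|\geq1+\sum_{h=1}^n[\delta_h].
\end{equation}

Now let $1\leq h\leq n$. The links entering $T_{H_h}$ are the $\alpha_{b,h}$ and the light links of round $h$. The links leaving it are the $\alpha_{b,h+1}$, the $\varphi_j$ of round $h$, and $\delta_h$. The bypasses of this round have both ends inside it. Thus
\[
\tau_{H_h}=6n^2(\mu_{h+1}-\mu_h-W\kappa)+4n\mu=6n^2(W+1)\kappa+4n\mu .
\]
Using \eqref{eq:light}, we obtain
\begin{align*}
\omega_{H_h}
&=|A_h|+X_h-|A_{h+1}|-[\delta_h]-\eta\sum_bL_{b,h}+\tau_{H_h}\\
&\geq|A_h|+X_h-|A_{h+1}|-[\delta_h]+\kappa .
\end{align*}
Since $\omega_{H_h}<1+\kappa$, integrality gives $|A_{h+1}|\geq|A_h|+X_h-[\delta_h]$. Summing over $h<i$ and applying \eqref{eq:entry} proves the lemma.
\end{proof}

\subsection{The checkpoints}

The links entering the subtree of $P_{b,i}$ are $\gamma_{b,i}$ and the $\varphi_j$ of gate $(b,i)$. The links leaving it are the $\psi_j$ of that gate. The subtree of $Q_{b,i}$ has the additional leaving link $\gamma_{b,i+1}$. Hence
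\begin{align}
\omega_{P_{b,i}}&=[\gamma_{b,i}]-X_{b,i}+\eta L_{b,i}+W\kappa-\mu_{n+1},\label{eq:P}\\
\omega_{Q_{b,i}}&=[\gamma_{b,i}]-[\gamma_{b,i+1}]-X_{b,i}+\eta L_{b,i}+W\kappa .\label{eq:Q}
\end{align}

\begin{lemma}\label{lem:check}
If $X_i=0$, then $J$ contains more than $W/2$ bypasses of round $i$.
\end{lemma}

\begin{proof}
By \eqref{eq:response}, \eqref{eq:Q} and integrality, every gate $(b,h)$ satisfies $[\gamma_{b,h}]-[\gamma_{b,h+1}]\leq X_{b,h}$. Each $b\in A_i$ lies in $A_{n+1}$, so $[\gamma_{b,1}]=1$. Summing over $h<i$ and $b\in A_i$, and then applying Lemma~\ref{lem:hubs}, gives
\[
\sum_{b\in A_i}\bigl(1-[\gamma_{b,i}]\bigr)\leq X_1+\cdots+X_{i-1}<|A_i| .
\]
Some track $b\in A_i$ therefore has $\gamma_{b,i}\in J$.

Since $X_i=0$, this track has $X_{b,i}=0$. Equation~\eqref{eq:P} and the bound $\omega_{P_{b,i}}<1+\kappa$ now give
\[
\eta L_{b,i}<\mu_{n+1}\leq2\mu=\eta W/2 .
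\]
Thus more than $W/2$ stages of gate $(b,i)$ have $\psi_j\notin J$. Since $b\in A_i$, Lemma~\ref{lem:gate} shows that each of these stages has its bypass in $J$.
\end{proof}

\subsection{Completing the proof}

Let $z$ be the number of rounds with $X_i\geq1$. By Lemma~\ref{lem:hubs}, $J$ contains $|A_{n+1}|\geq1+z$ tolls. By Lemma~\ref{lem:check}, it contains more than $W/2$ bypasses in each of the other $n-z$ rounds. Its cost is therefore at least
\[
\frac{1+z}{n}+(n-z)\cdot\frac W2\cdot\frac{2}{nW}=\frac{n+1}{n}>1 .
\]
Hence the amplifier is a $(\sigma,\kappa)$-module. \qed

\end{document}
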